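# Ergodicity Breaking in the Batch Minority Game: Long-Run Strategy Frequencies Have Critical Exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the long-run strategy frequencies of the deterministic batch minority game come to depend on initial conditions when the ratio $\alpha=p/N$ of signals to agents falls below its critical value $\alpha_c$. The results are rigorous for $N\to\infty$, with random external information, linear pay-offs and any fixed number $S\ge2$ of binary strategies per agent. For small $\delta=\alpha_c-\alpha>0$, the frequency vectors reachable from all possible initial valuations form a set whose root-mean-square diameter is of order $\delta^{1/3}$. The number of them distinguishable on this scale is $\exp[\Theta(N\delta^{1/3})]$, yet their histograms differ by only $O(\delta^{1/2})$. From any fixed start, including tabula rasa, adding or removing $\delta N$ signals at $\alpha_c$ displaces the frequencies by order $\delta^{1/3}$. For Gaussian initial valuations in the limit of strong bias, we find the distance between two copies of the market exactly, for every $\alpha<\alpha_c$. In that limit a small relative change $\epsilon$ of the initial valuations leaves a permanent change of order $\epsilon^{2/3}$.

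## I. Introduction

In the minority game [1], each of $N$ agents responds to one of $p$ public signals by buying or selling, and those on the less popular side win. Every agent keeps a valuation for each of a few fixed strategies and plays the best one. The collective behaviour is controlled by $\alpha=p/N$ [2], and its main features persist when the signals are drawn at random [3]. Challet, Marsili and Zecchina [4] located a phase transition by the replica method, at $\alpha_c\approx0.3374$ for two strategies per agent. Heimel and Coolen [5] introduced the batch game and recovered $\alpha_c$ from its dynamics, as the point where the integrated response diverges. Shayeghi and Coolen [6] extended this calculation to more strategies.

Below $\alpha_c$ the market remembers its initial valuations. Heimel and Coolen demonstrated this by simulation and by an expansion for $\alpha\to0$, but their exact stationary solution ends at $\alpha_c$. Marsili and Challet [7] argued that the long-run frequencies minimise a quadratic form, which has a connected set of minima below $\alpha_c$. They computed the influence of the initial conditions for vanishing learning rate. The onset of memory has also been studied in games with market impact [8], and in dilute games [9], where the distance between two copies was measured numerically. These works leave open how ergodicity is lost in the original game. Can some initial condition produce a jump at $\alpha_c$? How far apart are the states that appear, and how many are there?

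In this paper we answer these questions for the long-run strategy frequencies, at $N\to\infty$ and any fixed $S$. No initial condition makes the frequencies jump. Just below $\alpha_c$, both the diameter of the set of reachable states and its entropy per agent, measured at a resolution proportional to that diameter, are of order $(\alpha_c-\alpha)^{1/3}$. The histogram of the frequencies moves by at most order $(\alpha_c-\alpha)^{1/2}$, so the exponent $1/3$ cannot be seen in the persistent correlation of a single market. For strongly biased Gaussian starts we also solve the two-copy problem throughout $\alpha<\alpha_c$. We know of no earlier prediction of the exponent $1/3$ for this game. A similar cubic relation between cost and distance was proposed for some random optimisation problems by Aldous and Percus [10].

The proof uses several established ideas. The passage from dynamics to a convex problem is the classical estimate for averaged subgradient iterations [11], which also underlies herding [12]. We construct reference states by approximate message passing [13–15]; related equations for the overlap of two convex estimators appear in [16]. Applying a Gaussian comparison inequality after conditioning on such an iteration is an idea of Celentano [17]. The new ingredient is a pair of estimates, Lemma 3, which hold at marginal stability, where the usual quadratic control is lost.

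## II. Model Definitions

Strategy $a\in\{1,\dots,S\}$ of agent $i$ prescribes the bid $R_{ia}^\mu$ on signal $\mu$. The $R_{ia}^\mu$ are independent fair signs. The game with parameter $\alpha$ uses the signals $\mu\le p=\lfloor\alpha N\rfloor$, so games with different $\alpha$ share their strategies. Let $X$ be the $NS\times p$ matrix with entries $R_{ia}^\mu/\sqrt N$. In both $\mathbb R^{NS}$ and $\mathbb R^p$ we write $\langle u,v\rangle=u\cdot v/N$ and $\|u\|^2=\langle u,u\rangle$. The Euclidean norm of a single agent's block $u_i\in\mathbb R^S$ is $|u_i|$.

Agent $i$ has valuations $q_{ia}(t)$. Let $s_i(t)\in\mathbb R^S$ be the coordinate vector of a strategy with the highest valuation, ties being broken arbitrarily. Then $(X^Ts)_\mu$ is the rescaled total bid on signal $\mu$, and the batch game is
$$q(t+1)=q(t)-XX^Ts(t).\tag{1}$$
For $S=2$ the differences $q_{i1}-q_{i2}$ obey Eq. (2) of [5]. The strategy frequencies $f(t)=t^{-1}\sum_{t'<t}s(t')$ lie in $\Sigma^N$, where $\Sigma$ is the simplex of probability vectors in $\mathbb R^S$.

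By a *stationary state* we mean a limit point of $f(t)$ as $t\to\infty$ at fixed $N$. The term thus refers to frequencies only, and we do not assume that they converge. Let $\mathcal S_\alpha$ be the set of stationary states obtained from all $q(0)\in\mathbb R^{NS}$, including initial conditions tailored to the strategies.

Our theorems also cover the on-line game. There one independent uniform signal $\mu$ is drawn per round, and $q$ is decreased by $(X^Ts)_\mu$ times the $\mu$-th column of $X$. In that case $f(t)$ denotes the average of $s$ over the first $pt$ rounds and over the random signals.

We next define some single-agent quantities. The Euclidean projection of $x\in\mathbb R^S$ onto $\Sigma$ is $\mathrm{pr}(x)_a=(x_a-\lambda(x))_+$, where $\lambda(x)$ is fixed by normalisation. Call $a$ *active* if $x_a>\lambda(x)$, and let $n(x)$ be the number of active strategies. Almost everywhere, the Jacobian $P(x)$ of $\mathrm{pr}$ is the orthogonal projection onto the zero-sum vectors supported on the active set, so $\mathrm{tr}\,P=n-1$.

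Let $Z$ be standard Gaussian in $\mathbb R^S$. For $0<\alpha<S-1$ define $\tau$, $F$ and $\gamma^2$ by
$$\mathbb E\,\mathrm{tr}\,P(\tau Z)=\alpha,\qquad F=\mathrm{pr}(\tau Z),\qquad \gamma^2=\tau^2-\frac{\mathbb E|F|^2}{\alpha}.\tag{2}$$
Integration by parts gives $\mathbb E[Z\cdot F]=\alpha\tau$. Hence $\alpha\gamma^2=\mathbb E[F\cdot(\tau Z-F)]=\mathbb E\lambda(\tau Z)$.

Put $\kappa=1/\tau$, and let $Z_{(1)}\ge\dots\ge Z_{(S)}$ be the ordered components of $Z$. The first equation in (2) reads
$$\alpha=\sum_{j=1}^{S-1}\mathbb P\Big(\sum_{a\le j}(Z_{(a)}-Z_{(j+1)})<\kappa\Big).$$
So $\alpha$ has a continuous positive derivative in $\kappa$, and $\tau$ is well defined. The variable $\kappa\lambda(Z/\kappa)$ starts from $\max_aZ_a$ at $\kappa=0$ and has derivative $-1/n$. Therefore $\gamma^2$ has exactly one zero $\alpha_c$, this zero is simple, and $\gamma^2>0$ below it. We take $\gamma\ge0$ for $\alpha\le\alpha_c$, and write $F_c$ for $F$ at $\alpha_c$.

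For $S=2$ and $x=1/(2\tau)$ one finds
$$\alpha=\mathrm{erf}\,x,\qquad 2\alpha\gamma^2=\frac{e^{-x^2}}{x\sqrt\pi}-2+\alpha,$$
so $\alpha_c$ is the value found in [4,5].

Below, "w.h.p." means with probability tending to one as $N\to\infty$, all other parameters being fixed. The symbol $o(1)$ denotes an error that tends to zero in probability, uniformly in the vectors under consideration. Positive constants $b,C$ may change from line to line, and depend only on $S$ and on a positive lower bound for $\alpha$. Thus $\|X\|_{\rm op}\le C$ w.h.p., and
$$b(\alpha_c-\alpha)\le\gamma^2\le C(\alpha_c-\alpha)\qquad(\alpha\le\alpha_c).\tag{3}$$

## III. The Main Results

Let $\mathcal W_2(f,F_c)$ be the quadratic Wasserstein distance between the empirical distribution of $f_1,\dots,f_N$ and the law of $F_c$.

**Theorem 1.** *There are $b,C,\delta_0,\eta_0>0$, depending only on $S$, such that for $0<\delta\le\delta_0$, $0<\eta\le\eta_0$ and $\alpha=\alpha_c-\delta$ the following hold w.h.p.*

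*(i) The diameter of $\mathcal S_\alpha$ satisfies*
$$b\,\delta^{1/3}\le\sup_{f,f'\in\mathcal S_\alpha}\|f-f'\|\le C\,\delta^{1/3}.$$

*(ii) The largest number $\mathcal N$ of stationary states at mutual distances exceeding $\eta\delta^{1/3}$ satisfies*
$$b\,\delta^{1/3}\le N^{-1}\log\mathcal N\le C\eta^{-2}\delta^{1/3}.$$

*(iii) Every $f\in\mathcal S_\alpha$ has $\mathcal W_2(f,F_c)\le C\delta^{1/2}$.*

The same exponent appears on both sides of the transition, without any special choice of initial conditions.

**Theorem 2.** *Let $0<\delta\le\delta_0$, and let $(\alpha_1,\alpha_2)$ be $(\alpha_c-\delta,\alpha_c)$ or $(\alpha_c,\alpha_c+\delta)$. Let $f\in\mathcal S_{\alpha_1}$ and $f'\in\mathcal S_{\alpha_2}$, where $f$ is selected without reference to the unused entries $R_{ia}^\mu$, $\mu>\alpha_1N$. Then w.h.p.*
$$b\,\delta^{1/3}\le\|f-f'\|\le C\,\delta^{1/3}.$$

This covers tabula rasa and every other start that is independent of the strategies.

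For the third result, let $(\theta_{ia},\theta'_{ia})$ be independent pairs of jointly Gaussian standard variables, independent of the strategies, with $\mathbb E(\theta_{ia}-\theta'_{ia})^2=\epsilon^2\in(0,4]$. For standard Gaussian vectors $Z,Z'$ with cross-covariance $u$ times the identity, put
$$J(u)=\tfrac12\,\mathbb E\,\mathrm{tr}\,[P(\tau Z)-P(\tau Z')]^2 .$$
Define $\varrho\in[-1,1]$ and $\Delta\ge0$ by
$$\int_\varrho^1J(u)\,du=\frac{\alpha\gamma^2\epsilon^2}{2\tau^2},\qquad \Delta^2=2\alpha\tau^2(1-\varrho)-\alpha\gamma^2\epsilon^2.\tag{4}$$
Section V shows that the solution exists and is unique.

**Theorem 3.** *Let $0<\alpha<\alpha_c$ and $Q>0$. W.h.p., all stationary states $f$ and $f'$ reached from $q(0)=Q\theta$ and $q(0)=Q\theta'$, respectively, satisfy*
$$|\langle\theta,f\rangle-\alpha\gamma|\le C/Q,\qquad \big|\,\|f-f'\|-\Delta\,\big|\le C(\gamma/Q)^{1/3}.$$
*If $\gamma\epsilon\to0$ with $\alpha$ bounded away from zero, then*
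$$\Delta^3\sim\frac{3\sqrt{2\pi}\,\alpha^{5/2}\tau}{2\mathcal A}\,\gamma^2\epsilon^2,\tag{5}$$
*where $\mathcal A$ is the standard Gaussian surface measure of the set on which $z\mapsto n(\tau z)$ jumps.*

For $S=2$ one has $\mathcal A=\sqrt{2/\pi}\,e^{-x^2}$. In terms of the usual variables $m_i=f_{i1}-f_{i2}$, the strong-bias distance $\|m-m'\|=\sqrt2\,\Delta$ is then approximately $2.30\,(\delta\epsilon^2)^{1/3}$ for small $\delta$.

## IV. Time Averages

Let $\mathcal P_\alpha$ be the set of minimisers of $\|X^Tf\|$ on $\Sigma^N$. The next lemma is our only use of the dynamics.

**Lemma 1.** *For every $f^\circ\in\mathcal P_\alpha$, every $q(0)$ and every integer $t\ge1$,*
$$t\,\|X^T(f(t)-f^\circ)\|^2\le2\langle q(0),f(t)-f^\circ\rangle+4\|X\|_{\rm op}^2.\tag{6}$$

**Proof.** Put $u(t)=\sum_{t'<t}X^T(s(t')-f^\circ)$, so that $Xu(t)=q(0)-q(t)-tXX^Tf^\circ$. Since agents play their best strategies, $\langle q(t),s(t)-f^\circ\rangle\ge0$. Since $f^\circ$ is a minimiser, $\langle XX^Tf^\circ,s(t)-f^\circ\rangle\ge0$. Therefore
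$$\begin{aligned}\|u(t+1)\|^2-\|u(t)\|^2&=2\langle Xu(t),s(t)-f^\circ\rangle+\|X^T(s(t)-f^\circ)\|^2\\&\le2\langle q(0),s(t)-f^\circ\rangle+4\|X\|^2_{\rm op}.\end{aligned}$$
Summing over time gives (6).

In the on-line game, let $u$ increase by $(X^Ts)_\mu e_\mu-X^Tf^\circ/p$ in each round, where $e_\mu$ is a coordinate vector. This increment has conditional mean $X^T(s-f^\circ)/p$ and conditional mean square norm at most $4\|X\|_{\rm op}^2/p$. The same computation in expectation, followed by Jensen's inequality, gives (6). ∎

Letting $t\to\infty$ shows that $\mathcal S_\alpha\subset\mathcal P_\alpha$. It also shows that a stationary state $f$ reached from $q(0)=Q\theta$ obeys
$$\langle\theta,f\rangle\ge\max_{f^\circ\in\mathcal P_\alpha}\langle\theta,f^\circ\rangle-2\|X\|_{\rm op}^2/Q.\tag{7}$$
This holds for every vector $\theta$ and every $Q>0$. So each linear function has the same supremum on $\mathcal S_\alpha$ as on $\mathcal P_\alpha$.

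## V. The Effective Single Agent

From here to the end of Section VI the $R_{ia}^\mu$ are standard Gaussian variables. Appendix A restores binary strategies.

Fix $0<\alpha\le\alpha_c$. We construct a reference state by an auxiliary iteration. Let $\zeta^0\in\mathbb R^{NS}$ have independent centred Gaussian entries of variance $\tau^2-\gamma^2$, independent of everything else. Put $B^{-1}=0$ and
$$f^k=\mathrm{pr}(\zeta^k+\gamma\theta),\qquad B^k=B^{k-1}+X^Tf^k,\qquad \zeta^{k+1}=f^k-\alpha^{-1}XB^k,\tag{8}$$
where $\mathrm{pr}$ acts on each agent separately. A second, primed run uses $\theta'$, an independent $\zeta'^0$ and the same $X$.

This is an approximate message passing iteration, with Onsager terms $B^{k-1}$ and $f^k$. The coefficient prescribed for $B^{k-1}$ is $\mathbb E\,\mathrm{tr}P/\alpha$. By (2) it equals one as long as the entries of $\zeta^k+\gamma\theta$ have limiting variance $\tau^2$.

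The state evolution theorem for Lipschitz iterations with a Gaussian matrix [18,19] gives the following. For fixed $k$, the empirical distribution over agents of $(\theta_i,\theta_i',\zeta_i^j,\zeta_i'^j)_{j\le k}$ converges in probability, in quadratic Wasserstein distance, to a centred Gaussian law. Under this law the $S$ components are independent and identically distributed, and the fields with $j\ge1$ are independent of $\theta,\theta',\zeta^0,\zeta'^0$. With $F^j=\mathrm{pr}(\zeta^j+\gamma\theta)$,
$$\mathbb E[\zeta_a^{j+1}\zeta_a^{l+1}]=\alpha^{-1}\mathbb E[F^j\cdot F^l],\qquad \langle B^j,B^l\rangle=\alpha\,\mathbb E[F^j\cdot F^l]+o(1),\tag{9}$$
where each factor may belong to either run.

By (2) and (9), the variance $\tau^2$ is indeed preserved. The limiting Gram matrices of the $f^j$, of the $B^j$ and of the $\zeta^j$ in one run are non-singular. This follows by induction: if $\zeta^0,\dots,\zeta^j$ have a non-degenerate law, then $F^j$ has positive conditional variance given $\theta,\zeta^0,\dots,\zeta^{j-1}$.

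Let $K(u)=\mathbb E[\mathrm{pr}(\tau Z)\cdot\mathrm{pr}(\tau Z')]$, with $Z,Z'$ correlated as in the definition of $J$. By (9), the correlation between $\zeta^k+\gamma\theta$ and $\zeta'^k+\gamma\theta'$ evolves under the map
$$\Psi(u)=\tau^{-2}\big[K(u)/\alpha+\gamma^2(1-\epsilon^2/2)\big]$$
of $[-1,1]$ into itself. Gaussian differentiation gives $K'(u)=\tau^2\,\mathbb E\,\mathrm{tr}[P(\tau Z)P(\tau Z')]$. Hence
$$\Psi'(u)=1-J(u)/\alpha\in[0,1)\qquad(|u|<1).$$
So $\Psi$ has a unique fixed point $\varrho$, which attracts every orbit. Since $\Psi(1)=1-\gamma^2\epsilon^2/(2\tau^2)$, the fixed point equation is the first equation in (4), and $2K(1)-2K(\varrho)=\Delta^2$. The correlation between consecutive steps of one run evolves under the same map with $\epsilon=0$, and therefore tends to one.

Write $\hat f=f^k$ and $\hat f'=f'^k$. Let $o_k$ denote an error bounded by $o(1)$ plus a number that tends to zero as $k\to\infty$. Using $X^T\hat f=B^k-B^{k-1}$, and integration by parts for the third relation, we obtain
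$$\|\hat f-f^{k-1}\|=o_k,\quad \|X^T\hat f\|=o_k,\quad \langle\theta,\hat f\rangle=\alpha\gamma+o_k,\quad \|\hat f-\hat f'\|=\Delta+o_k.\tag{10}$$

Put $x=\zeta^k+\gamma\theta$, and let $y_{ia}=(\lambda(x_i)-x_{ia})_+$ be the amount by which a strategy falls short of being active. Define the cost of a displacement $d$ by
$$\Gamma(d)=N^{-1}\sum_{i,a}y_{ia}|d_{ia}|.$$
Since $(x-\hat f)_{ia}=\lambda(x_i)-y_{ia}$, and $\hat f_{ia}=0$ wherever $y_{ia}>0$, we have $\Gamma(f-\hat f)=\langle x-\hat f,\hat f-f\rangle$ for all $f\in\Sigma^N$. By (8),
$$x-\hat f=\gamma\theta+f^{k-1}-\hat f-\alpha^{-1}XB^{k-1},$$
and by (9), $\|B^{k-1}\|/\alpha\le\tau+o(1)$. Thus (10) gives
$$0\le\Gamma(f-\hat f)\le\gamma\big(\alpha\gamma-\langle\theta,f\rangle\big)+\tau\|X^Tf\|+o_k\qquad(f\in\Sigma^N).\tag{11}$$

## VI. Disorder Averaging

We use Gordon's inequality in the following form [20]. Let $G_1\in\mathbb R^p$ and $G_2\in\mathbb R^{NS}$ be independent standard Gaussian vectors. Suppose that $u$ depends continuously on a minimisation variable, $v$ on a maximisation variable, and $\psi$ on both, with both variables ranging over compact sets. Put
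$$\Phi=\min\max\{\langle v,X^Tu\rangle+\psi\},\qquad \phi=\min\max\{\|u\|\langle G_1,v\rangle-\|v\|\langle G_2,u\rangle+\psi\}.$$
Then $\mathbb P(\Phi<h)\le2\mathbb P(\phi\le h)$ for all real $h$. If $u$ and $v$ range over convex sets and $\psi=0$, then also $\mathbb P(\Phi>h)\le2\mathbb P(\phi\ge h)$.

We first apply this to the disorder that the iteration (8) has not explored. Let $\vartheta\in\mathbb R^{NS}$ be a further independent standard Gaussian vector. Let $\mathcal F$ be generated by $\theta,\vartheta,\zeta^0$ and the vectors $X^Tf^j,XB^j$ with $j<k$. Then $\hat f$ and $\Gamma$ are $\mathcal F$-measurable. Let $\Pi$ be the orthogonal projection onto the span of $\zeta^1,\dots,\zeta^k,G_2$.

**Lemma 2.** *Let $\mathcal D\subset\{\|d\|\le2\}$ be compact and let $\chi$ be continuous on $\mathcal D$, both being $\mathcal F$-measurable. If*
$$\chi(d)\le\alpha\|d\|^2-S\|\Pi d\|^2+o(1)\quad\text{on }\mathcal D,$$
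*then $\chi(d)\le2\sqrt\alpha\,\|d\|\,\|X^Td\|+o(1)$ on $\mathcal D$.*

**Proof.** Let $\mathcal M$ and $\mathcal B$ be the spans of the $f^j$ and of the $B^j$, for $j<k$. Subscripts $\parallel$ and $\perp$ denote components along and orthogonal to these spaces. Define linear maps on them by $Vf^j=B^j$ and $UB^j=-\alpha\zeta^{j+1}$. By (9) and non-degeneracy, $V/\sqrt\alpha$ and $U/\sqrt S$ are isometries up to $o(1)$.

We claim that, with $U^*$ the adjoint of $U$,
$$X^Td=Vd_\parallel+U^*d+(X^Td_\perp)_\perp+o(1).\tag{12}$$
The components orthogonal to $\mathcal B$ agree because $X^Tf^j=B^j-B^{j-1}\in\mathcal B$. For those along $\mathcal B$, equations (8) and (9) give
$$\langle B^j,X^Td\rangle=\alpha\langle f^j,d\rangle-\alpha\langle\zeta^{j+1},d\rangle=\langle B^j,Vd_\parallel+U^*d\rangle+o(1).$$

Each vector multiplied by $X$ or $X^T$ in (8) is determined by the earlier products. Hence, given $\mathcal F$, the block of $X$ between $\mathcal M^\perp$ and $\mathcal B^\perp$ still has its unconditioned Gaussian law [14,15]. Write $\|X^Td\|=\max_{\|v\|\le1}\langle v,X^Td\rangle$ and insert (12). Since $\langle G_2,d_\parallel\rangle=o(1)$, the corresponding expression in Gordon's inequality is, up to $o(1)$,
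$$a(d)=\max_{\|v\|\le1}\Big\{\big\langle v,\,Vd_\parallel+\|d_\perp\|G_{1\perp}\big\rangle+\big\langle Uv_\parallel-\|v_\perp\|G_2,\,d\big\rangle\Big\}.$$
The vector $Vd_\parallel+\|d_\perp\|G_{1\perp}$ has norm $\sqrt\alpha\|d\|+o(1)$. Choose $v$ along it. The vector $Uv_\parallel-\|v_\perp\|G_2$ lies in the range of $\Pi$ and has norm at most $\sqrt S+o(1)$. As $v=0$ is also allowed,
$$a(d)\ge\big(\sqrt\alpha\|d\|-\sqrt S\|\Pi d\|\big)_+-o(1).$$
It follows that $2\sqrt\alpha\|d\|a(d)-\chi(d)\ge-o(1)$ on $\mathcal D$. Gordon's inequality, applied conditionally on $\mathcal F$ with $u=2\sqrt\alpha\|d\|d_\perp$, gives the result. ∎

Call $d$ *balanced* if $\sum_ad_{ia}=0$ for every $i$.

**Lemma 3.** *With $C$ independent of $k$,*
$$\|f-\hat f\|^3\le C\,\Gamma(f-\hat f)+C\|X^T(f-\hat f)\|+o(1)\qquad(f\in\Sigma^N).\tag{13}$$
*Moreover, for fixed $\eta\in(0,1]$ and all balanced $d$ with $\|d\|\le\eta$,*
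$$\langle\vartheta,d\rangle^2\le C\eta\big(\Gamma(d)+\|X^Td\|\big)+C\|d\|^3/\eta+o(1).\tag{14}$$

**Proof.** Let $d$ be balanced with $\|d\|\le2$. Let $\Pi'$ project onto the span of $\zeta^1,\dots,\zeta^k,G_2,\vartheta$, and put
$$z=(S/\alpha)\,\Pi'd,\qquad w=\|z\|/\sqrt S\le C\|d\|.$$
Then $\langle z,d\rangle=\alpha w^2$. Since $\vartheta$ is asymptotically orthogonal to the range of $\Pi$,
$$\alpha\|d\|^2-S\|\Pi d\|^2=\alpha\big(\|d\|^2-\alpha w^2\big)+\langle\vartheta,d\rangle^2+o(1).\tag{15}$$

*An inequality for one agent.* Write $P_i=P(x_i)$ and $d_i^\circ=d_i-P_id_i$. Let $y_i^*$ be the smallest $y_{ia}$ among the inactive strategies, or $\infty$ if there are none. The vector $d_i^\circ$ agrees with $d_i$ on inactive strategies, is constant on active ones, and sums to zero. Hence $y_i^*|d_i^\circ|\le2\sum_ay_{ia}|d_{ia}|$, where the left side is read as zero if all strategies are active. For any fixed $\Lambda>0$, completing the square gives
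$$\begin{aligned}2z_i\cdot d_i-|d_i|^2&=|P_iz_i|^2-|P_i(d_i-z_i)|^2+2z_i\cdot d_i^\circ-|d_i^\circ|^2\\
&\le|P_iz_i|^2-|P_i(d_i-z_i)|^2+4\Lambda\sum_ay_{ia}|d_{ia}|+\big(|z_i|-\Lambda y_i^*\big)_+^2.\end{aligned}\tag{16}$$

*Averaging over agents.* The vector $z$ is a combination of $k+2$ fixed vectors with bounded coefficients. By state evolution, the empirical law of $(x_i,z_i)$ is therefore close, uniformly in $d$, to that of
$$\Big(\tau Z,\ w\big(\nu Z+\sqrt{1-\nu^2}\,\tilde Z\big)\Big)$$
for some $\nu\in[-1,1]$, with $\tilde Z$ an independent copy of $Z$. The functions of $(x_i,z_i)$ averaged below are continuous in $x_i$ off finitely many hyperplanes, and have gradients in $z_i$ of at most linear growth. Their empirical averages thus also converge uniformly.

Consider the first term in (16), and write $P=P(\tau Z)$. Let $\bar Z$ be the mean of $Z$ over the active strategies. Then $Z\cdot F=\tau|PZ|^2+\bar Z$, so $\mathbb E|PZ|^2=\alpha-\mathbb E\bar Z/\tau$. The active strategies are those with the largest components, and with positive probability some strategy is inactive. Hence $\mathbb E\bar Z>0$, and
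$$N^{-1}\sum_i|P_iz_i|^2\le(\alpha-b\nu^2)w^2+o(1).$$

In the last term of (16), $y^*$ is either infinite or equal to $|\ell(Z)|$ for one of finitely many non-constant affine functions $\ell$. Put $Y=|Z|+|\tilde Z|$. Splitting into the shells $j\le Y<j+1$ gives, for all $h>0$,
$$\mathbb E\big[Y^2;\ |\ell(Z)|\le hY\big]\le Ch\sum_{j\ge0}(j+1)^{2S+2}e^{-j^2/4}\le Ch.$$
Taking $h=w/\Lambda$ bounds the average of the last term by $Cw^3/\Lambda+o(1)$. With $\mathcal R=N^{-1}\sum_i|P_i(d_i-z_i)|^2$, the average of (16) becomes
$$\|d\|^2-\alpha w^2\ge b\nu^2w^2+\mathcal R-4\Lambda\Gamma(d)-Cw^3/\Lambda-o(1).\tag{17}$$

*Proof of (14).* Take $\Lambda=\eta$ in (17) and drop the first two terms on the right. By (15), Lemma 2 applies to
$$\chi(d)=\langle\vartheta,d\rangle^2-C\eta\Gamma(d)-C\|d\|^3/\eta.$$
This gives (14).

*Proof of (13).* Now let $d=f-\hat f$. If all strategies of agent $i$ are active, then $P_id_i=d_i$ and $d_{i1}\ge-\hat f_{i1}$. Hence
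$$|P_i(d_i-z_i)|\ge\big(-(P_iz_i)_1-\hat f_{i1}\big)_+ .$$
On the event that all strategies are active, $F$ has a density bounded below on $\Sigma$, and $PZ$ is bounded. If $\nu^2\le1/2$, the event
$$\{\text{all strategies active},\ \ F_1<w,\ \ (Pz)_1<-2w\}$$
therefore has probability at least $bw$ under the limiting law. So $\mathcal R\ge bw^3-o(1)$. If $\nu^2>1/2$, then $\nu^2w^2\ge bw^3$ because $w\le C$. In both cases, taking for $\Lambda$ a large constant in (17) gives
$$\|d\|^2-\alpha w^2\ge bw^3-C\Gamma(d)-o(1).$$
We may replace $w^3$ by $\|d\|^3$ here, with a smaller $b$. Indeed, either $\alpha w^2\ge\|d\|^2/2$, or the left side exceeds $\|d\|^2/2\ge\|d\|^3/4$. Equation (15) and Lemma 2 now give (13). ∎

We collect the consequences in a form that no longer mentions the iteration.

**Proposition.** *The following hold for Gaussian and for binary strategies. Let $0<\alpha\le\alpha_c$ and fix $\eta\in(0,1]$. For $f,f'\in\Sigma^N$ put*
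$$r=\|X^Tf\|+\|X^Tf'\|,\qquad L=(\alpha\gamma-\langle\theta,f\rangle)_++(\alpha\gamma-\langle\theta',f'\rangle)_+ .$$
*Up to errors $o(1)$, uniformly in $f$ and $f'$:*

(a) $\gamma|\langle\theta,f\rangle|\le\alpha\gamma^2+Cr$;

(b) $\|f-f'\|^3\le C\gamma^2+Cr$;

(c) $\big|\|f-f'\|-\Delta\big|^3\le C\gamma L+Cr$;

(d) $\langle\theta,f-f'\rangle^2\le C\eta(\gamma^2+r)+C\|f-f'\|^3/\eta$, *provided* $\|f-f'\|\le\eta$;

(e) $\mathcal W_2(f,F_c)^2\le C\gamma^2+Cr$.

*Furthermore, the minimum of $\|X^Tf\|$ over $f\in\Sigma^N$ is:*

(f) *$o(1)$ under the constraint $\langle\theta,f\rangle\ge\alpha\gamma-h$, for each $h>0$, if $\alpha\le\alpha_c$;*

(g) *$o(1)$ under the constraint $\min_{i,a}f_{ia}\ge h_0$, for some $h_0=h_0(\alpha)>0$, if $\alpha<\alpha_c$;*

(h) *at most $C(\alpha-\alpha_c)+o(1)$, if $\alpha\ge\alpha_c$.*

**Proof for Gaussian strategies.** None of these statements involves $k$, so errors $o_k$ can be replaced by $o(1)$. Part (a) follows from (11) and the symmetry $\theta\to-\theta$. Inserting it in (11) gives
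$$\Gamma(f-\hat f)\le C\gamma^2+C\|X^Tf\|+o_k.\tag{18}$$
Part (b) follows from (10), (13), (18) and the triangle inequality. For (c), apply (11) and (13) to $f$ in the first run and to $f'$ in the second, and use (10). For (d), insert (18) and $\Gamma(f-f')\le\Gamma(f-\hat f)+\Gamma(f'-\hat f)$ in (14), and note that $(X,\vartheta)$ has the same law as $(X,\theta)$. Part (f) is contained in (10).

The remaining parts need no conditioning. For a $\Sigma$-valued random variable $M$, defined jointly with $Z$, let
$$\mathcal V_\alpha[M]=(\alpha\,\mathbb E|M|^2)^{1/2}-\mathbb E[Z\cdot M].$$
If $\bar e$ is the barycentre of $\Sigma$, then $|M|^2=1/S+|M-\bar e|^2\le1$. So $\mathcal V_\alpha$ is uniformly convex on such variables. At $\alpha_c$ we have $\mathbb E|F_c|^2=\alpha_c\tau^2$. The gradient at $F_c$ is then $(F_c-\tau Z)/\tau$, so $F_c$ is the minimiser, and the minimum is zero. Hence
$$\mathcal V_\alpha[M]\ge b\,\mathbb E|M-F_c|^2-C|\alpha-\alpha_c|,\qquad \mathcal V_\alpha[F_c]=(\sqrt\alpha-\sqrt{\alpha_c})(\mathbb E|F_c|^2)^{1/2}.\tag{19}$$

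Gordon's inequality compares $\|X^Tf\|$ with $(\|f\|\|G_1\|-\langle G_2,f\rangle)_+$. Couple the empirical law of the blocks of $G_2$ to that of $Z$, at cost $o(1)$. The last expression becomes $\mathcal V_\alpha[M]_++o(1)$, where $M$ has the empirical law of $f$. Taking $\psi=-b\,\mathcal W_2(f,F_c)^2$ and using (19) and (3) proves (e).

For (g) and (h), use the convex form of the inequality on the set $((1-h)\Sigma+h\bar e)^N$, with trial point $f_i=(1-h)\,\mathrm{pr}(\tau G_{2i})+h\bar e$ and $\tau$ at its critical value. For (h) take $h=0$. For (g) take $h>0$ so small that $\mathcal V_\alpha[(1-h)F_c+h\bar e]<0$. ∎

## VII. The Stationary State for $\alpha<\alpha_c$

From now on the strategies are binary again. We first show that, for $\alpha<\alpha_c$,
$$\mathcal P_\alpha=\{f\in\Sigma^N:X^Tf=0\}\ \text{ w.h.p.},\qquad \max_{f\in\mathcal P_\alpha}\langle\theta,f\rangle=\alpha\gamma+o(1).\tag{20}$$
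Mix the states provided by parts (f) and (g) of the Proposition, with weights $1-h$ and $h$. The resulting $f$ has all entries at least $hh_0$. It also satisfies $\|X^Tf\|=o(1)$ and $\langle\theta,f\rangle\ge\alpha\gamma-Ch$ w.h.p.

By Lemma 5 in Appendix B, there is a balanced $d$ with $X^Td=X^Tf$ and $\max|d_{ia}|=o(1)$. So w.h.p. $f-d$ lies in $\Sigma^N$ and $X^T(f-d)=0$. As $h$ is arbitrary, this proves the first claim in (20) and the lower bound in the second. The upper bound is part (a).

**Proof of Theorem 3.** By (7) and (20), $\langle\theta,f\rangle$ and $\langle\theta',f'\rangle$ are within $C/Q$ of $\alpha\gamma$ w.h.p., and $r=0$. Part (c) then gives the bound on the distance.

It remains to expand (4). The matrix $P(\tau z)$ is constant on each of finitely many polyhedra. Across a common facet the active set gains or loses one strategy, so the squared difference of the two projections has trace one.

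As $u\to1$, the component of $Z'-Z$ normal to a facet is asymptotically Gaussian with variance $2(1-u)$. Its mean absolute value is asymptotic to $2\sqrt{(1-u)/\pi}$. The probability of crossing the facet is asymptotic to this number times the Gaussian surface measure of the facet. Multiple crossings have probability $o(\sqrt{1-u})$. Therefore
$$J(u)\sim\mathcal A\sqrt{(1-u)/\pi},\qquad \int_\varrho^1J(u)\,du\sim\frac{2\mathcal A}{3\sqrt\pi}(1-\varrho)^{3/2},$$
locally uniformly in $\tau$. When $\gamma\epsilon\to0$, equation (4) forces $\varrho\to1$ and $\gamma^2\epsilon^2=O((1-\varrho)^{3/2})$. Hence $\Delta^2\sim2\alpha\tau^2(1-\varrho)$. Eliminating $\varrho$ gives (5). ∎

## VIII. The Limit $\alpha\to\alpha_c$

For a set $T\subset\{\|d\|\le2\}$ that does not depend on $\theta$, let $W(T)=\mathbb E_\theta\sup_{d\in T}\langle\theta,d\rangle$ be its mean width. By Gaussian concentration, the supremum differs from $W(T)$ by $o(1)$.

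Fix $C_0$ such that, by part (h), $\min_f\|X^Tf\|\le C_0\delta$ w.h.p. whenever $\alpha\le\alpha_c+\delta$. For $\alpha\in\{\alpha_c-\delta,\alpha_c\}$ define
$$T_\eta=\big\{f-f':\ f,f'\in\Sigma^N,\ \ \|X^Tf\|,\|X^Tf'\|\le C_0\delta,\ \ \|f-f'\|\le\eta\delta^{1/3}\big\}.$$
Part (d) and (3) give
$$W(T_\eta)\le C\sqrt{\eta\delta}\quad\text{w.h.p.}\tag{21}$$

**Proof of Theorem 1.** Every stationary state has $X^Tf=0$, by Lemma 1 and (20). So parts (b) and (e), with (3), give the upper bound in (i) and statement (iii).

By (7) and (20), $W(\mathcal S_\alpha)=\alpha\gamma+o(1)$, which lies between $b\sqrt\delta$ and $C\sqrt\delta$ w.h.p. Sudakov's inequality [21] states that a set containing $\mathcal N$ points at mutual distances exceeding $h$ has $W\ge bh\sqrt{N^{-1}\log\mathcal N}$. With $h=\eta\delta^{1/3}$ this is the upper bound in (ii).

For the lower bound, take a separated family of maximal size $\mathcal N$. Every stationary state differs from one of its members by an element of $T_\eta$. The usual bound on the maximum of $\mathcal N$ Gaussian variables gives
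$$b\sqrt\delta\le W(\mathcal S_\alpha)\le\mathrm{diam}(\mathcal S_\alpha)\sqrt{2N^{-1}\log\mathcal N}+W(T_\eta).$$
For $\eta_0$ small, (21) makes the last term at most half the left side. Since the diameter is at most $C\delta^{1/3}$, we get $N^{-1}\log\mathcal N\ge b\delta^{1/3}$. In particular $\mathcal N\ge2$ for $\eta=\eta_0$, which is the lower bound in (i). ∎

**Proof of Theorem 2.** Let $X$ be the matrix of the game $\alpha_1$, and let $X_+$ consist of the $\delta N+O(1)$ additional columns of the game $\alpha_2$. By Lemma 1 and the choice of $C_0$, w.h.p.
$$\|X^Tf\|,\quad\|X^Tf'\|,\quad\|X_+^Tf'\|\ \le\ C_0\delta.\tag{22}$$
Part (b), applied at $\alpha_1$, gives the upper bound.

The matrix $X_+$ is independent of $X$ and $f$. The law of large numbers gives $\|X_+^Tf\|^2=\delta\|f\|^2+o(1)\ge\delta/S-o(1)$. The sub-Gaussian Chevet inequality [21, Theorem 8.7.1], in our normalisation, states that
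$$\mathbb E_{X_+}\sup_{d\in T}\|X_+^Td\|\le C\Big(W(T)+\sqrt\delta\,\sup_{d\in T}\|d\|\Big).$$
The supremum on the left is a convex $O(N^{-1/2})$-Lipschitz function of independent signs. By Talagrand's concentration inequality [21], it lies within $o(1)$ of its mean. Thus (21) gives $\sup_{d\in T_\eta}\|X_+^Td\|\le C\sqrt{\eta\delta}$ w.h.p.

If $\|f-f'\|\le\eta\delta^{1/3}$, then $f-f'\in T_\eta$ by (22), and so
$$C_0\delta\ge\|X_+^Tf'\|\ge\sqrt{\delta/S}-C\sqrt{\eta\delta}-o(1).$$
This fails w.h.p. once $\eta$ and $\delta_0$ are small enough. ∎

## IX. Discussion

We have shown that the long-run frequencies lose ergodicity continuously, with the same exponent $1/3$ for every fixed $S$. The proof of Lemma 3 explains this value. In the reference state the number of adjustable frequencies equals the number of signals to leading order, so there are directions in which the state can move at almost no cost. A move of size $D$ drives a fraction of order $D$ of the frequencies to zero. As many unused strategies must then take over, each with a frequency of order $D$ and a shortfall $y_{ia}$ of order $D$. The total cost is of order $D^3$, while (18) allows a cost of order $\alpha_c-\alpha$.

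For $S=2$, Theorem 1(iii) constrains three quantities studied in [5], w.h.p. and for all initial conditions at once.

- The persistent correlation $c=N^{-1}\sum_im_i^2$ lies within $C\delta^{1/2}$ of its critical value, approximately $0.772$.
- The fraction of agents who eventually alternate strictly between their strategies is at most $C\delta^{1/3}$. Such agents have $m_i=0$. The critical law has a bounded density near zero, so an atom of mass $h$ there forces $\mathcal W_2^2\ge bh^3$.
- The time-averaged mean square bid is at most $(1+\sqrt\alpha)^2(1-c)/(2\alpha)+o(1)$. This holds because $X^Tf=0$, the norm of $X^T$ on balanced vectors tends to $1+\sqrt\alpha$, and $\|s-f\|^2$ has time average $(1-c)/2$. The bound tends to about $0.844$ as $\delta\to0$. Just below $\alpha_c$, every start therefore does better than random trading, for which the value is one.

Several questions remain. We have not found the best constants in Theorems 1 and 2, and frequencies alone do not determine the volatility. Theorem 3 identifies the distance to leading order only when $Q\gamma\epsilon^2\gg1$, so it does not describe infinitesimal perturbations of a weakly biased market. Finally, Lemma 1 needs signals that are independent of the state of the market, and does not apply to real histories.

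## Appendix A: From Gaussian to Binary Strategies

We use Lindeberg's replacement method, in the manner of [22]. For a non-empty set $\mathcal E\subset\Sigma^N\times\Sigma^N$ put
$$H(\mathcal E)=\inf_{(f,f')\in\mathcal E}\big(\|X^Tf\|^2+\|X^Tf'\|^2\big).$$

**Lemma 4.** *Let $g$ be a bounded function with three bounded derivatives. The difference between the values of $\mathbb E\,g(H(\mathcal E))$ for binary and for Gaussian strategies tends to zero, uniformly over deterministic sets $\mathcal E$.*

**Proof.** Replace $\mathcal E$ by an $h$-net in the maximum norm, with at most $(2/h)^{2NS}$ points. This changes $H$ by at most $Ch\|X\|^2_{\rm op}$. Put $E_\mu=(X^Tf)_\mu^2+(X^Tf')_\mu^2$ and
$$H_\beta=-\frac1{\beta N}\log\sum_{\text{net}}e^{-\beta\sum_\mu E_\mu}.$$
This differs from the minimum over the net by at most $2S\beta^{-1}\log(2/h)$. It therefore suffices to treat $H_\beta$ for fixed $h$ and $\beta$.

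Let $[\,\cdot\,]$ denote the Gibbs average on the net, and $[\,\cdot\,]_\mu$ the same average with the term $E_\mu$ omitted from the exponent. The first derivative of $E_\mu$ with respect to $R_{ia}^\mu$ is $O(\sqrt{E_\mu/N})$, the second is $O(1/N)$, and the third vanishes. Hence
$$\big|\partial^3g(H_\beta)/\partial(R_{ia}^\mu)^3\big|\le C_{\beta,g}N^{-5/2}\big[(1+E_\mu)^{3/2}\big]\le C_{\beta,g}N^{-5/2}\big[(1+E_\mu)^{3/2}\big]_\mu.$$
The second inequality holds because reweighting by the decreasing function $e^{-\beta E_\mu}$ lowers the mean of an increasing function of $E_\mu$.

The measure $[\,\cdot\,]_\mu$ is independent of column $\mu$. For fixed $f,f'$, the variable $E_\mu$ has bounded moments, for any mixture of binary and Gaussian entries and with one entry scaled by a factor in $[0,1]$.

Now replace the $NSp$ entries one at a time and expand to third order. The first two moments agree, so each replacement changes the expectation by $O(N^{-5/2})$. The total change is $O(N^{-1/2})$. ∎

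We can now complete the proof of the Proposition. Parts (f)–(h) follow directly from Lemma 4, applied conditionally on $\theta$ to pairs with $f=f'$.

Each of (a)–(e) has the form $\Xi(f,f')\le C'r+o(1)$, where $\Xi$ and its domain do not depend on the strategies. The function $\Xi$ is bounded above when $\|\theta\|,\|\theta'\|\le2\sqrt S$, which holds w.h.p. Fix $h>0$ and consider the boundedly many non-empty sets $\mathcal E_j=\{\Xi\ge jh\}$, $j\ge1$. For Gaussian strategies,
$$C'\sqrt{2H(\mathcal E_j)}\ge jh-o(1).$$
By Lemma 4, applied conditionally on $\theta,\theta'$, the same is true for binary strategies. Since $r\ge\sqrt{H(\mathcal E_j)}$ on $\mathcal E_j$, we obtain $\Xi\le\sqrt2\,C'r+h+o(1)$. As $h$ is arbitrary, (a)–(e) follow.

## Appendix B: Removal of Small Residual Bids

The following lemma is a version of Kashin's theorem; see [23] for results of this type.

**Lemma 5.** *Let $\alpha\le\alpha_c$ and let the strategies be binary. W.h.p. every $v\in\mathbb R^p$ equals $X^Td$ for some balanced $d$ with $\max|d_{ia}|\le C\|v\|$.*

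**Proof.** Let $D$ be the $N(S-1)\times p$ matrix with rows $X_{ia}-X_{iS}$, $a<S$. Given the last strategy of every agent, $\sqrt ND$ is a matrix of independent signs plus a fixed matrix.

Tikhomirov's theorem [24] applies to such a sum, with $n$ rows and at most $n/\rho$ columns for fixed $\rho>1$. It states that, for large $n$, the smallest singular value is at least $b\sqrt n$ with probability at least $1-e^{-bn}$, where $b>0$ depends only on $\rho$. Since $\alpha_c<S-1$, a union bound provides $h>0$ with the following property. W.h.p., every matrix $D'$ obtained from $D$ by deleting $\lceil hN\rceil$ rows satisfies $\|D'u\|\ge b\|u\|$ for all $u$.

Given $u$, delete the rows on which $Du$ is largest in absolute value. Each remaining entry is at most $(hN)^{-1}\sum_j|(Du)_j|$ in absolute value. Therefore
$$N^{-1}\sum_j|(Du)_j|\ge b\|u\|\qquad\text{for all }u.$$
The left side is the support function of the convex set $D^T[-1,1]^{N(S-1)}$, so this set contains the ball of radius $b$. Finally, $D^Te=X^Td$ for the balanced vector with $d_{ia}=e_{ia}$ for $a<S$ and $d_{iS}=-\sum_{a<S}e_{ia}$. ∎
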